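\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Number of Switches Needed by MNL-Bandits\\ with Inventory Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer sells $N$ products, made from $K$ non-replenishable resources, to $T$ customers who follow an unknown multinomial logit (MNL) model. The assortment may be changed at most $L$ times. Zhang, Yang, Wu and Zhang (2022) obtained regret $\tilde O(T^{1-\alpha/2})$ with $O(T^\alpha)$ switches. We give a policy with regret $\tilde O(T^{1/(2-2^{-(L-K)})})$ for every $L>K$, with no assumption on the inventory levels. We prove that this exponent is optimal whenever $N\ge K+2^{L-K+1}$. We also show that regret $\tilde O(\sqrt T)$ is attainable with a budget that does not grow with $T$. A budget of $N+K+1$ suffices for a polynomial-time policy, and the smallest sufficient budget is $\Theta(K\log(2N/K))$ for $1\le K\le N-2$.
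\end{abstract}

\section{Introduction}
The revenue of a retailer depends on which products are displayed together, because customers substitute among them. The MNL model describes this substitution with one weight per product. When the weights are unknown, they must be learned from the same sales that generate the revenue.

Two operational constraints make this harder. Under the inventory constraint, each sale draws on resources that are never replenished, so an experiment uses stock that could have been sold better later. Under the limited switches constraint, the display can change only $L$ times, and these changes must serve both for learning and for rationing.

Zhang, Yang, Wu and Zhang~\cite{ZYWZ} introduced the MNL-bandit with both constraints and proved a regret bound of $\tilde O(T^{1-\alpha/2})$ for $L$ of order $T^\alpha$. Tuning the warm start in their explicit bound lowers the exponent to $\max\{1/2,(2-\alpha)/3\}$, but $\tilde O(\sqrt T)$ regret still takes polynomially many switches.

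In this paper we determine the optimal exponent. Put
\[
\beta_q=\frac1{2-2^{-q}},\qquad\text{so that}\qquad(\beta_0,\beta_1,\beta_2,\beta_3,\dots)=(1,\tfrac23,\tfrac47,\tfrac8{15},\dots).
\]
Rationing costs one switch per resource, and each further switch moves the exponent one step along this sequence. This continues as long as there are enough products. At a budget of order $K\log(2N/K)$, the exponent becomes exactly $1/2$.

\subsection{Literature Review}
\textbf{Offline assortment optimization.} For known weights, the fluid problem reduces to the sales-based linear program of Gallego, Ratliff and Shebalov~\cite{GRS}, whose solutions correspond to nested assortments. We use this program throughout. Its connection with displays from which products drop out as they sell out is studied in~\cite{SUS}. Li, Wang and Zhang~\cite{LWZ} re-solve it in every period and obtain constant regret against the optimal online policy, again for known weights.

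\textbf{Online assortment optimization.} We estimate weights by counting purchases between no-purchases, an idea of Agrawal et al.~\cite{AAGZ}. Resource constraints were introduced into the problem by Cheung and Simchi-Levi~\cite{CS}. The best bounds we know, with leading term $\tilde O(\sqrt{NT})$, are due to Miao, Wang and Zhang~\cite{MWZ} and Aznag, Goyal and P\'erivier~\cite{AGP}. Neither has a switching budget. Without inventories or a limit on assortment size, the regret need not depend on $N$~\cite{CWZ}. The recent work~\cite{ABE} designs a few experimental assortments and evaluates only the final decision.

\textbf{Limited switches.} The exponents $\beta_q$ and the associated epoch lengths come from batched and switch-limited bandits~\cite{PRCS,GHRZ,SX}. Two papers are closest to ours.

Simchi-Levi, Xu and Zhao~\cite{SXZ} solve bandits with knapsacks under limited switches. With assortments as arms, their bound has exponent $\beta_q$ for $q=\lfloor(L-K-1)/(2^N-1)\rfloor$, whereas we obtain $q=L-K$. Our Union rule adapts their idea of maximizing the use of each action over near-optimal solutions, which has an ancestor in~\cite{BKS}.

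Dong et al.~\cite{DLZZ} treat MNL-bandits without inventories and show that $\Theta(N\log\log T)$ switches are necessary and sufficient for regret $\tilde O(\sqrt{NT})$. Their model limits the size of an assortment. The model of~\cite{ZYWZ} does not, and we show that the $\log\log T$ barrier then disappears, even with inventories.

\subsection{Our contributions}
\begin{itemize}
\item With $K+q$ switches, a polynomial-time policy has regret $\tilde O(T^{\beta_q})$. With $K+\min\{N+1,\lceil\log_2\log_2T\rceil\}$ switches, it has regret $\tilde O(N\sqrt T)$. These regret bounds do not depend on the inventory levels (Theorem~\ref{th:union}).
\item A second version of the policy has regret $\tilde O(\sqrt{NT})$ once $T$ exceeds a polynomial in $N$. It thus matches the leading term of~\cite{MWZ,AGP}. For $1\le K\le N$, it uses $O(\min\{K+\log\log T,\ K\log(2N/K)\})$ switches (Theorem~\ref{th:maj}).
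\item We prove that the exponent $\beta_{L-K}$ and the budget $K\log(2N/K)$ are optimal, in the ranges stated in the abstract (Theorem~\ref{th:lower} and Corollary~\ref{cor}).
\end{itemize}

\section{Problem Formulation}
We use the model of~\cite{ZYWZ}. The products are $\mathcal N=\{1,\dots,N\}$. Resource $k\in\{1,\dots,K\}$ has initial inventory $C(k)=Tc(k)>0$. A sale of product $i$ earns $r(i)\in[0,1]$ and uses $a(i,k)\in[0,1]$ units of resource $k$. The index $0$ means no purchase, and $r(0)=a(0,k)=0$. In period $t$ the retailer offers any set $S_t\subseteq\mathcal N$, and the customer chooses $I_t=i\in S_t\cup\{0\}$ with probability
\[
\varphi(i,S_t)=\frac{v_i^*}{1+\sum_{j\in S_t}v_j^*},\qquad v_0^*=1 .
\]
The retailer knows everything except the weights $v^*\in[1/R,R]^N$. The sale ends after period $T$, or as soon as a resource is used up. Our results hold whether or not the request that uses it up is honored.

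\textbf{Limited switches.} On every sample path, $S_t\ne S_{t+1}$ may occur at most $L$ times during the sale.

\textbf{Regret minimization.} Let $\mathrm{OPT}$ be the maximum of $\sum_Sy(S)\sum_{i\in S}r(i)\varphi(i,S)$ over distributions $y$ on assortments that satisfy $\sum_Sy(S)\sum_{i\in S}a(i,k)\varphi(i,S)\le c(k)$ for all $k$. The regret is
\[
\Reg(T)=T\cdot\mathrm{OPT}-(\text{revenue collected}).
\]

\textbf{Sales vectors.} For $x=(x_0,x_1,\dots,x_N)$, write $|x|=\sum_{i=0}^Nx_i$, $r(x)=\sum_ir(i)x_i$ and $(Ax)_k=\sum_ia(i,k)x_i$. Put $H=T/(4NR)$. For a vector $w$ of weights, define
\begin{align*}
\cC(w)&=\{x\ge0:\ x_i\le w_ix_0\text{ for all }i\in\mathcal N\},\\
P(w)&=\{x\in\cC(w):\ Ax\le C,\ |x|\le T,\ x_0\ge H\},\qquad J(w)=\max_{x\in P(w)}r(x).
\end{align*}
The set $\cC(w)$ is a convex cone. We call the elements of $P(w)$ \emph{plans}, and we write $J^*=J(v^*)$. For $s\ge0$, let $x^{[s]}=(x_0,e^{-s}x_1,\dots,e^{-s}x_N)$. If $x\in P(w)$, then $x^{[s]}\in P(e^{-s}w)$.

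\begin{lemma}[Sales-based LP, \cite{GRS}]\label{lem:sblp}
$T\cdot\mathrm{OPT}=\max\{r(x):x\in\cC(v^*),\ Ax\le C,\ |x|=T\}=J^*$.
\end{lemma}
We fix a maximizer $x^*$ of the middle program. It belongs to $P(v^*)$.

\section{Learn-then-Quota Policy}
The policy runs $q\ge1$ learning epochs, each with a single assortment, and then a selling stage. It has two versions, Union and Majority, with the following constants.
\[
\begin{array}{l|ccc}
&\kappa&\Gamma&\eps_0\\\hline
\text{Union}&16NR^2&1&10^{-4}\\
\text{Majority}&24&NR^2&10^{-15}N^{-7}R^{-10}
\end{array}
\]
For $T\ge4$ and a confidence level $\delta\in(0,1)$, set
\begin{gather*}
\Lambda=64R\log\frac{6NT^2}\delta,\qquad\zeta=\frac{200q\kappa\Lambda}H,\qquad\eps=\zeta^{1-\beta_q}\Gamma^{2\beta_q-1},\\
\eta_0=\Gamma,\qquad\eta_\ell=\sqrt{\zeta\eta_{\ell-1}/\eps},\qquad n_\ell=\lceil\Lambda/\eta_\ell^2\rceil\qquad(1\le\ell\le q).
\end{gather*}
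Epoch $\ell$ lasts for $n_\ell$ no-purchases and measures the offered weights to relative accuracy $\eta_\ell$.

The selling stage uses the routine $\mathrm{Quota}(x,B)$. It offers the products of $B$ permanently. It offers each other product $i$ from the start of the routine until $\lfloor x_i\rfloor$ further units of $i$ have been sold.

\begin{algorithm}[h]
\caption{Learn-then-Quota}\label{alg}
\begin{algorithmic}[1]
\STATE Set $w_i^0=1/(2R)$ for all $i$, and $S_1=\{i:\ a(i,k)H\le8RC(k)\text{ for all }k\}$.
\FOR{$\ell=1,\dots,q$}
\STATE Offer $S_\ell$ until $n_\ell$ no-purchases occur. Let $Y^\ell$ be the sales vector of the epoch.
\STATE Set $w_i^\ell=\max\{w_i^{\ell-1},\ e^{-2\eta_\ell}Y_i^\ell/n_\ell\}$ for all $i\in\mathcal N$.
\STATE If $\ell<q$, choose $S_{\ell+1}$ by the Union rule or the Majority rule.
\ENDFOR
\STATE With $Y=\sum_\ell Y^\ell$, find an optimal vertex $\hat x$ of
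\begin{equation}\label{final}
\max\{r(x):\ x\in\cC(w^q),\ Ax\le e^{-6\eps}(C-AY),\ |x|=T-|Y|\}.
\end{equation}
\STATE Set $B=\{i\in\mathcal N:\hat x_i=w_i^q\hat x_0\}$ and run $\mathrm{Quota}(\hat x,B)$. The Majority version rebalances once, as described below.
\end{algorithmic}
\end{algorithm}

In the policy and its analysis, $S_\ell$ denotes the assortment of epoch $\ell$. If a step cannot be carried out, the policy keeps its current assortment to the end. Write $b=w^1$, and call $\chi_i(x)=x_i/(b_ix_0)$ the \emph{load} of product $i$ in $x$.

\textbf{Union rule.} Let $u_i^\ell=w_i^\ell$ for $i\in S_\ell$, and $u_i^\ell=\frac34b_i$ otherwise. Set
\begin{align*}
Q_\ell&=\{x\in P(u^\ell):\ r(x)\ge(1-15\eta_\ell)J(u^\ell)\},\\
S_{\ell+1}&=\{i\in S_\ell:\ \chi_i(x)\ge\tfrac12\text{ for some }x\in Q_\ell\}.
\end{align*}
This takes at most $N+1$ linear programs in $N+1$ variables.

\textbf{Majority rule.} This is a lazy form of the halving algorithm~\cite{Lit}. Let $\tilde a_i=(1,a(i,1),\dots,a(i,K))$, and consider the $N$ hyperplanes $\{\lambda\in\mathbb R^{K+1}:\lambda\cdot\tilde a_i=r(i)\}$. We assume that any of these hyperplanes that share a point have linearly independent normals. This fails only for a null set of vectors $r$. The policy can therefore enforce it by moving each $r(i)$ within $[0,1]$ by at most $1/T$, which changes the regret by at most $2$.

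Let $\cF_0$ consist of the sets $\{i:r(i)>\lambda\cdot\tilde a_i\}$, where $\lambda$ lies on none of the hyperplanes. The standard count of cells in an arrangement gives $|\cF_0|\le\sum_{j\le K+1}\binom Nj$.

A \emph{witness} for $S$ after epoch $\ell$ is a plan $x\in P(w^\ell)$ with
\[
r(x)\ge(1-4\eta_\ell)J(w^\ell),\qquad\chi_i(x)\ge\tfrac13\ \ (i\in S),\qquad\chi_i(x)\le\tfrac23\ \ (i\notin S).
\]
Let $\cF_\ell$ consist of the members of $\cF_{\ell-1}$ that have a witness. A vote is held if $\ell=1$, or if $|\cF_\ell|$ is less than $3/4$ of its value at the last vote. A vote requires $\cF_\ell\neq\emptyset$, and makes $S_{\ell+1}$ the set of products that lie in at least half of the members of $\cF_\ell$. If there is no vote, then $S_{\ell+1}=S_\ell$.

\textbf{Rebalancing (Majority only).} Interrupt $\mathrm{Quota}(\hat x,B)$ after $n'=\lfloor\hat x_0/2\rfloor$ no-purchases, and let $Z$ be its sales vector. Put $x'=\hat x-Z$ and $w_i'=\max\{w_i^q,e^{-2\eps}Z_i/n'\}$. Find an optimal vertex $\tilde x$ of
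\begin{equation}\label{rebal}
\max\{r(x):\ x\in\cC(w'),\ Ax\le Ax',\ |x|=|x'|,\ x_i=x_i'\text{ for }i\in\{0\}\cup(\mathcal N\setminus B)\}.
\end{equation}
Finish with $\mathrm{Quota}(\tilde x,B')$, where $B'=\{i\in B:\tilde x_i=w_i'\tilde x_0\}$.

\begin{theorem}[Limited switches]\label{th:switch}
On every sample path, Union makes at most $\min\{q,N+1\}+\min\{K,N\}$ switches, and Majority makes at most $2K+2+\min\{q,\ 2+\log_{4/3}|\cF_0|\}$ switches.
\end{theorem}

Let $q^*=\lceil\log_2\log_2T\rceil$. The constants hidden in the next two theorems are absolute.

\begin{theorem}[Regret bound]\label{th:union}
For every instance and every $q\ge1$, with probability at least $1-\delta$, Union satisfies
\[
\Reg(T)=O\Big(\big(qN^2R^4\log(NT/\delta)\big)^{1-\beta_q}\,T^{\beta_q}\Big).
\]
For $q=q^*$ this is $O\big(NR^2\sqrt{q^*T\log(NT/\delta)}\big)$. If $\eps\le\eps_0$, then on the same event no resource is used up.
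\end{theorem}

Given a budget $L>K$, one takes $q=\min\{L-K,q^*\}$. If $L\ge N+K+1$, one takes $q=q^*$. For comparison, the bound of~\cite{ZYWZ} is at least of order $N^{7/2}R^3\sqrt T/\min_kc(k)$ even when $L=T$.

\begin{theorem}[Regret bound for Majority]\label{th:maj}
Let $q=q^*$ and suppose that $\eps\le\eps_0$. This holds once $T$ exceeds $N^{15}R^{22}$ times a constant and logarithmic factors. Then, with probability at least $1-\delta$, Majority uses up no resource and satisfies
\[
\Reg(T)=O\big(R\sqrt{q^*NT\log(NT/\delta)}\big).
\]
\end{theorem}

\noindent\textbf{Remark.} The policy watches the sales in order to time its switches, as the switching constraint allows. Unlike the policy of~\cite{ZYWZ}, it does not work in batches of a fixed size.

\section{Regret Analysis}
The analysis rests on two observations. First, a learning epoch need not balance the resources. It only needs to be a small part of some near-optimal plan, because the unfinished parts of all these plans can be merged and carried out once, at the end. Second, a product whose planned sales lie well below its demand can be controlled by a quota, so its weight need not be known accurately.

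Throughout this section, assume $\eps\le\eps_0$. We generate the choices from an i.i.d.\ sequence of symbols in $\{0,\dots,N\}$ with probabilities proportional to $v_i^*$. Each customer reads new symbols until one is $0$ or an offered product, and chooses that symbol. This produces the MNL law. Let $G_i(s,s')$ count the symbols $i$ between the $s$th and the $s'$th zero. We call $(s,s')$ a \emph{window} of length $s'-s$. A product offered throughout the window sells $G_i(s,s')$ units.

\begin{lemma}[Event $\mathcal A$]\label{lem:event}
With probability at least $1-\delta$, the following event $\mathcal A$ holds. For all $i\in\mathcal N$ and all $0\le s<s'\le2T$ with $n=s'-s\ge\Lambda$,
\[
\Big|\log\frac{G_i(s,s')}{nv_i^*}\Big|\le\sqrt{\Lambda/n}.
\]
\end{lemma}

The remaining lemmas of this section hold on $\mathcal A$. We first run the learning epochs on the symbol sequence without regard to stock or time. Lemma~\ref{lem:cost} then shows that neither runs out.

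\begin{lemma}[Parameter bound]\label{lem:par}
Let $1\le\ell\le q$.
\begin{enumerate}
\item[(a)] $w_i^\ell\le e^{-\eta_\ell}v_i^*$ for all $i$, and $w_i^\ell\ge e^{-3\eta_\ell}v_i^*$ for $i\in S_\ell$.
\item[(b)] In any window of length $n\ge n_\ell$ within $[0,2T]$, we have $G_i\ge w_i^\ell n$ for all $i$, and $G_i\le2b_in$ for $i\in S_1$.
\item[(c)] If $x\ge0$, $Ax\le C$ and $x_0\ge H$, then $\chi_i(x)\le\frac14$ for $i\notin S_1$.
\end{enumerate}
\end{lemma}

For $1\le\ell<q$, a \emph{certificate} for a set $S_{\ell+1}\subseteq S_1$ is a plan $x\in P(w^\ell)$ with
\[
r(x)\ge(1-19\eta_\ell)J^*,\qquad x_i\ge\frac{2b_iH}\kappa\ \ (i\in S_{\ell+1}),\qquad\chi_i(x)\le1-\frac1\kappa\ \ (i\notin S_{\ell+1}).
\]
We call the learning stage \emph{sound} if $S_2,\dots,S_q$ are subsets of $S_1$ that have certificates, and $J(w^q)\ge(1-4\eps)J^*$.

\begin{lemma}[The cost of learning]\label{lem:cost}
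If the learning stage is sound, then $|Y|\le T/100$, $AY\le C/100$, $\hat x_0\ge H$ and $r(Y+\hat x)\ge(1-11\eps)J^*$.
\end{lemma}

\begin{lemma}[Union rule]\label{lem:union}
Under the Union rule, the learning stage is sound and $B\subseteq S_q$.
\end{lemma}

\begin{lemma}[Majority rule]\label{lem:maj}
Under the Majority rule, no $\cF_\ell$ is empty and the learning stage is sound.
\end{lemma}

Majority does not guarantee $B\subseteq S_q$, which is why it rebalances. The last lemma covers the selling stage of both versions.

\begin{lemma}[Resources and revenue under quotas]\label{lem:quota}
Suppose that $\mathrm{Quota}(x,B)$ starts just after a no-purchase, with $T'$ periods and inventory $C'>0$ left. Suppose also that
\[
x\in\cC(e^{-\eps}v^*),\quad|x|=T',\quad x_0\ge H/2,\quad Ax\le e^{-6\eps}C',\quad x_i\ge e^{-3\eps}v_i^*x_0\ \ (i\in B).
\]
Then no resource is used up, and the routine earns at least $(1-5\eps)r(x)-N$.
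\end{lemma}

Appendix~\ref{app:upper} proves these lemmas and deduces that $\Reg(T)\le17\eps T$ on $\mathcal A$. Theorems~\ref{th:union} and~\ref{th:maj} follow from this bound.

\section{Lower Bounds}
Fix $N$, $K$ and $R\ge2$. Define the minimax regret
\[
\Reg^*(T,L)=\sup_{r,a,c}\ \inf_{\text{policy}}\ \sup_{v^*}\ \mathbb E\,\Reg(T),
\]
where the infimum is over all randomized policies with at most $L$ switches. As usual for minimax bounds, the hard instances, including $r$ and $a$, depend on $T$. Constants in rates in $T$ may depend on $N$, $K$, $R$ and $L$.

\begin{theorem}[Lower bound]\label{th:lower}
We have $\Reg^*(T,L)=\Omega(T^{\beta_m})$ in each of the following cases, where $m$ and $d$ are integers.
\begin{enumerate}
\item[(a)] $m\ge0$, $N\ge K+2^{m+1}$ and $L\le K+m$.
\item[(b)] $K\ge2$, $d\ge1$, $N\ge(K-1)2^{d+1}+1$ and $L\le m=(K-1)d-1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
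\textup{(i)} If $L\ge K$ and $N\ge K+2^{L-K+1}$, then $\Reg^*(T,L)=\tilde\Theta(T^{\beta_{L-K}})$.

\textup{(ii)} Let $L^*(N,K)$ be the least $L$ for which $\Reg^*(T,L)=\tilde O(\sqrt T)$ as $T\to\infty$. For $1\le K\le N-2$, we have $L^*(N,K)=\Theta(K\log(2N/K))$, with absolute constants.
\end{corollary}
\begin{proof}
Take $\delta=1/T$ in the upper bounds. Part (i) combines Theorems~\ref{th:switch}, \ref{th:union} and~\ref{th:lower}(a). For $L=K$, its upper bound is trivial.

The upper bound in (ii) follows from Theorems~\ref{th:switch} and~\ref{th:maj}, because $|\cF_0|\le(eN/(K+1))^{K+1}$. For the lower bound, note that every $\beta_m$ exceeds $1/2$. Theorem~\ref{th:lower}(a) thus gives $L^*\ge K+\lfloor\log_2(N-K)\rfloor$, which suffices if $K=1$ or $N\le16K$. Otherwise Theorem~\ref{th:lower}(b) gives $L^*\ge(K-1)\lfloor\log_2(N/(2K))\rfloor$.
\end{proof}

\section{Conclusion}
For the MNL-bandit with $K$ resources and $L\ge K$ switches, the optimal regret exponent is $1/(2-2^{-(L-K)})$ when there are enough products. Square-root regret takes $\Theta(K\log(2N/K))$ switches, however long the horizon.

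We have not determined the exponent for every budget between these two regimes, or the best dependence of the regret on $N$ and $R$. The Majority rule enumerates up to $(N+1)^{K+1}$ sets and needs a long horizon. It would be useful to remove both limitations.

\begin{thebibliography}{99}\small
\bibitem{AAGZ} S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research} 67(5), 2019.
\bibitem{ABE} M. Ahmadnejadsaein, A. Bennouna and O. El Housni. The value of experiments in assortment optimization. arXiv:2610.40557, 2026.
\bibitem{AGP} A. Aznag, V. Goyal and N. P\'erivier. MNL-bandit with knapsacks: a near-optimal algorithm. arXiv:2106.01135, 2021.
\bibitem{BKS} A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. \emph{FOCS}, 2013.
\bibitem{CWZ} X. Chen, Y. Wang and Y. Zhou. An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785, 2018.
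\bibitem{CS} W. C. Cheung and D. Simchi-Levi. Assortment optimization under unknown multinomial logit choice models. arXiv:1704.00108, 2017.
\bibitem{DLZZ} K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. \emph{ICML}, 2020.
\bibitem{GRS} G. Gallego, R. Ratliff and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. \emph{Operations Research} 63(1), 2015.
\bibitem{GHRZ} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem{LWZ} G. Li, Z. Wang and J. Zhang. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836, 2026.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.
\bibitem{MWZ} S. Miao, Y. Wang and J. Zhang. A general framework for resource constrained revenue management with demand learning and large action space. Working paper, 2021.
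\bibitem{PRCS} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Annals of Statistics} 44(2), 2016.
\bibitem{SX} D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. \emph{Management Science} 69(12), 2023.
\bibitem{SXZ} D. Simchi-Levi, Y. Xu and J. Zhao. Blind network revenue management and bandits with knapsacks under limited switches. \emph{Operations Research}, doi:10.1287/opre.2020.0753; arXiv:1911.01067.
\bibitem{SUS} S. Sun, R. Udwani and Z.-J. M. Shen. A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604, 2024.
\bibitem{ZYWZ} H. Zhang, Y. Yang, F. Wu and Q. Zhang. MNL-bandits under inventory and limited switches constraints. arXiv:2204.10787, 2022.
\end{thebibliography}

\appendix
\section{Some Important Facts}
\subsection{Proof of Lemma~\ref{lem:sblp}}
A feasible distribution $y$ gives the feasible vector $x_i=T\sum_Sy(S)\varphi(i,S)$, where $\varphi(i,S)=0$ for products outside $S$. Conversely, let $x\in\cC(v^*)$ with $|x|=T$. Draw $U$ uniformly from $[0,1]$ and put $S(U)=\{i:x_i>Uv_i^*x_0\}$. Then
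\[
y(S)=\mathbb P(S(U)=S)\Big(1+\sum_{i\in S}v_i^*\Big)\frac{x_0}T
\]
is a distribution with expected sales $x/T$. This proves the first equality. For the second, any plan can be brought to $|x|=T$ by increasing $x_0$, and any $x\in\cC(v^*)$ with $|x|=T$ has $x_0\ge T/(1+NR)\ge H$. \qed

\subsection{The schedule}
Solving the recursion gives $\eta_\ell=(\zeta/\eps)^{1-2^{-\ell}}\Gamma^{2^{-\ell}}$, and hence $\eta_q=\eps$. Suppose $\eps\le\eps_0$. Then $\zeta<1$ and $\eps\ge\sqrt\zeta$, so $\eta_1^2=\zeta\Gamma/\eps\le\Gamma\eps\le10^{-4}$. In particular $\eps\ge\zeta\Gamma$. Since $\kappa\Gamma\ge16NR^2$ in both versions,
\begin{equation}\label{f1}
\tfrac1{100}\ge\eta_1\ge\dots\ge\eta_q=\eps,\qquad\eps H\ge3200NR^2.
\end{equation}
Define $\alpha_1=\Gamma\kappa n_1/H$, and $\alpha_\ell=\kappa n_\ell/H$ for $\ell\ge2$. From $n_\ell\le2\Lambda/\eta_\ell^2$ we get $\kappa n_\ell/H\le\eps/(100q\eta_{\ell-1})$. Therefore
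\begin{equation}\label{f2}
\alpha_1\le\frac\eps{100q},\qquad\alpha_{\ell+1}\eta_\ell\le\frac\eps{100q},\qquad\sum_\ell\alpha_\ell\le\frac1{100},\qquad\sum_\ell n_\ell\le\frac H{100}.
\end{equation}
For Majority, $\eta_1\le\sqrt{\Gamma\eps_0}\le(3200NR)^{-2}\Gamma^{-1}$. So, for $\ell\ge2$,
\begin{equation}\label{f3}
\eta_\ell/\eta_{\ell-1}\ge\eta_2/\eta_1=\sqrt{\eta_1/\Gamma}\ge3200NR\,\eta_1.
\end{equation}

\section{Proofs}\label{app:upper}
\subsection{Proof of Theorem~\ref{th:switch}}
If the selling stage is reached, then $|\hat x|>0$ and hence $\hat x_0>0$. A vertex of~\eqref{final} has $N+1$ independent tight constraints. At most $K+1$ of them concern resources and time. Each product contributes at most one, and a product with $0<\hat x_i<w_i^q\hat x_0$ contributes none. So at most $\min\{K,N\}$ products outside $B$ have $\hat x_i>0$. Each of them is withdrawn at most once, and entering the selling stage costs at most one further switch.

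Under Union the sets $S_\ell$ are nested, so learning uses at most $\min\{q-1,N\}$ switches.

Under Majority, learning switches only at votes, and there are at most $\min\{q-1,\ 1+\log_{4/3}|\cF_0|\}$ votes. Rebalancing costs at most one switch and leaves the outstanding quotas outside $B$ unchanged. A vertex of~\eqref{rebal} has at most $K+1$ coordinates in $B$ strictly between their bounds, so rebalancing adds at most $K+1$ withdrawals. \qed

\subsection{Proof of Lemma~\ref{lem:event}}
Let $v=v_i^*$ and $\eta=\sqrt{\Lambda/n}\le1$. The count $G_i(s,s')$ is a sum of $n$ independent geometric variables with mean $v$. For $|\lambda|\le1/(8(1+v))$, the logarithm of the moment generating function of each is
\[
-\log\big(1-v(e^\lambda-1)\big)\le v\lambda+2v(1+v)\lambda^2.
\]
Here we used $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, and $|e^\lambda-1-\lambda|\le\lambda^2$. Chernoff's bound with $\lambda=\pm\eta/(8(1+v))$ gives
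\[
\mathbb P\big(|G_i-nv|>\eta nv/2\big)\le2\exp\Big(-\frac{n\eta^2v}{32(1+v)}\Big)\le2e^{-\Lambda/(64R)}=\frac\delta{3NT^2}.
\]
There are at most $3T^2$ windows, and $[1-\eta/2,1+\eta/2]\subseteq[e^{-\eta},e^\eta]$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:par}}
For $i\in S_\ell$, the ratio $Y_i^\ell/(n_\ell v_i^*)$ lies in $[e^{-\eta_\ell},e^{\eta_\ell}]$. For $i\notin S_\ell$, we have $Y_i^\ell=0$. Part (a) follows by induction, since $w^0\le v^*/2$ and $\eta_\ell$ decreases.

For (b), we have $G_i\ge e^{-\eta_\ell}v_i^*n\ge w_i^\ell n$. For $i\in S_1$, we also have $G_i\le e^{\eta_1}v_i^*n\le e^{4\eta_1}b_in\le2b_in$.

For (c), a product $i\notin S_1$ has $b_i=1/(2R)$, and some $k$ gives $x_i\le C(k)/a(i,k)<H/(8R)\le b_ix_0/4$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
In the first epoch, $Y_i^1\le2Rn_1$ for every product. The definition of $S_1$ then gives
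\[
AY^1\le\frac{16NR^2n_1}HC\le\alpha_1C,\qquad|Y^1|\le4NRn_1\le\alpha_1T.
\]
Let $x^\ell$ be a certificate for $S_{\ell+1}$. We claim that
\begin{equation}\label{absorb}
\alpha_{\ell+1}x^\ell-Y^{\ell+1}\in\cC(w^\ell)\subseteq\cC(w^q).
\end{equation}
Write $\alpha=\alpha_{\ell+1}$ and $n=n_{\ell+1}$. The zeroth coordinate is $\alpha x_0^\ell-n$, and $\alpha x_0^\ell\ge\kappa n$.

For $i\in S_{\ell+1}$, Lemma~\ref{lem:par}(b) gives $w_i^\ell n\le Y_i^{\ell+1}\le2b_in\le\alpha x_i^\ell$. Hence
\[
0\le\alpha x_i^\ell-Y_i^{\ell+1}\le w_i^\ell(\alpha x_0^\ell-n).
\]
For $i\notin S_{\ell+1}$, we have $Y_i^{\ell+1}=0$ and
\[
0\le\alpha x_i^\ell\le(1-1/\kappa)b_i\alpha x_0^\ell\le w_i^\ell(\alpha x_0^\ell-n).
\]
This proves~\eqref{absorb}. In particular $Y^{\ell+1}\le\alpha_{\ell+1}x^\ell$, so~\eqref{f2} gives the bounds on $|Y|$ and $AY$. It follows that $\hat x_0\ge0.99T/(1+NR)\ge H$.

Let $x^q$ attain $J(w^q)$, and put
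\[
z=\sum_{\ell=1}^{q-1}\big(\alpha_{\ell+1}x^\ell-Y^{\ell+1}\big)+\Big(1-\sum_{\ell=1}^q\alpha_\ell\Big)x^q\in\cC(w^q).
\]
Then $Y+z$ equals $Y^1$ plus a nonnegative combination of plans with total weight $1-\alpha_1$. Thus $A(Y+z)\le C$ and $|Y+z|\le T$. By~\eqref{f2},
\[
r(Y+z)\ge\Big(1-\alpha_1-19\sum_{\ell<q}\alpha_{\ell+1}\eta_\ell-4\eps\Big)J^*\ge(1-5\eps)J^*.
\]
After its zeroth coordinate is increased suitably, $z^{[6\eps]}$ is feasible for~\eqref{final}. Therefore $r(Y+\hat x)\ge e^{-6\eps}r(Y+z)\ge(1-11\eps)J^*$. \qed

\subsection{Proof of Lemma~\ref{lem:union}}
Define $u^q$ and $Q_q$ by the formulas of the rule, and let
\[
\mathcal G=\{x\in P(e^\eps v^*):\ r(x)\ge(1-11\eps)J^*\}.
\]
We show by induction on $\ell\le q$ that every $x\in\mathcal G$ satisfies
\begin{equation}\label{inv}
\chi_i(x)\le\tfrac34\ \text{ for all }i\notin S_\ell,\qquad\text{and}\qquad x^{[4\eta_\ell]}\in Q_\ell.
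\end{equation}
For $\ell=1$, the first assertion follows from Lemma~\ref{lem:par}(c). Suppose that it holds for $\ell$. For $i\in S_\ell$ we have $e^{-4\eta_\ell}x_i\le e^{-3\eta_\ell}v_i^*x_0\le w_i^\ell x_0$. Hence $x^{[4\eta_\ell]}\in P(u^\ell)$. Its revenue is at least $(1-15\eta_\ell)J^*$, and $J^*\ge J(u^\ell)$, so it lies in $Q_\ell$. If $i\in S_\ell\setminus S_{\ell+1}$, the rule now gives $\chi_i(x)<e^{4\eta_\ell}/2\le\frac34$. This is the first assertion for $\ell+1$.

Taking $x=x^*$ shows that $J(w^\ell)\ge J(u^\ell)\ge(1-4\eta_\ell)J^*$. So every member of $Q_\ell$ has revenue at least $(1-19\eta_\ell)J^*$. For $\ell<q$, every member also has load at most $\frac34$ outside $S_{\ell+1}$. This follows from the rule for products in $S_\ell\setminus S_{\ell+1}$, and from the definition of $u^\ell$ for the others.

For each $i\in S_{\ell+1}$, choose a member of $Q_\ell$ with $\chi_i\ge\frac12$, and let $\bar x$ be the average of the chosen members. If $S_{\ell+1}$ is empty, let $\bar x$ be any member. Then $\bar x\in Q_\ell$ by convexity, and $\bar x_i\ge b_iH/(2N)\ge2b_iH/\kappa$ on $S_{\ell+1}$. Thus $\bar x$ is a certificate, and the learning stage is sound.

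Since $Y_0\ge n_q$, we have $Y_i\le G_i(0,Y_0)\le e^\eps v_i^*Y_0$. Together with Lemma~\ref{lem:cost}, this gives $Y+\hat x\in\mathcal G$. Also $Y_0\le H/100\le\hat x_0/100$. For $i\notin S_q$, \eqref{inv} therefore gives
\[
\hat x_i\le\tfrac34b_i(Y_0+\hat x_0)<w_i^q\hat x_0,
\]
so $i\notin B$. \qed

\subsection{Proof of Lemma~\ref{lem:maj}}
Let $S^*=\{i:\chi_i(x^*)\ge\frac12\}$. We first show that $S^*\in\cF_0$. Let $\lambda$ be the optimal multipliers of the time and resource constraints in Lemma~\ref{lem:sblp}. By complementary slackness, $x_i^*=v_i^*x_0^*$ if $r(i)>\lambda\cdot\tilde a_i$, and $x_i^*=0$ if $r(i)<\lambda\cdot\tilde a_i$. Products of the first kind lie in $S^*$, and those of the second kind do not. The remaining $\tilde a_i$ are linearly independent, so a small change of $\lambda$ breaks the ties in any prescribed way. Hence $S^*\in\cF_0$.

By Lemma~\ref{lem:par}(a) and (c), all loads of plans in $P(v^*)$ are at most $e^{3\eta_1}\le1+4\eta_1\le1.01$. We prove the following statement by induction on $\ell\le q$.

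\smallskip
$(\ast_\ell)$ Some $y\in P(w^\ell)$ has $r(y)\ge(1-4\eta_\ell)J^*$ and $|\chi_i(y)-\chi_i(x^*)|\le\frac16$ for all $i$.
\smallskip

For $\ell=1$, take $y=(x^*)^{[3\eta_1]}$. Now let $\ell<q$, and assume $(\ast_1),\dots,(\ast_\ell)$.

\textbf{A certificate for $S_{\ell+1}$.} The plans given by these statements are witnesses for $S^*$, so $S^*\in\cF_\ell$. Moreover $J(w^\ell)\ge(1-4\eta_\ell)J^*$, so every witness after epoch $\ell$ has revenue at least $(1-8\eta_\ell)J^*$. By Lemma~\ref{lem:par}(c), every set with a witness lies in $S_1$, and hence so does $S_{\ell+1}$.

Fix a product $i$. At the last vote, at least half of the voters agreed with $S_{\ell+1}$ about $i$. At most a quarter of the voters have been removed since then. So at least a quarter of the members of $\cF_\ell$ agree with $S_{\ell+1}$ about $i$.

Choose one witness $x$ for each member of $\cF_\ell$, and let $\bar x$ be their convex combination with weights proportional to $1/x_0$. The loads of $\bar x$ are the unweighted averages of the loads of the witnesses. Hence
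\[
\chi_i(\bar x)\ge\tfrac1{12}\ \ (i\in S_{\ell+1}),\qquad\chi_i(\bar x)\le\tfrac14\cdot\tfrac23+\tfrac34\cdot1.01\le\tfrac{23}{24}\ \ (i\notin S_{\ell+1}).
\]
Since $\kappa=24$, the plan $\bar x$ is a certificate. It satisfies $r(\bar x)\ge(1-8\eta_\ell)J^*$.

\textbf{Proof of $(\ast_{\ell+1})$.} The weights outside $S_{\ell+1}$ may be known only coarsely. We compensate by moving $x^*$ slightly towards $\bar x$. Put $p=100\eta_1$ and $x=(1-s)x^*+s\bar x$, where $s\in[0,1]$ is chosen so that $s\bar x_0=px_0$. Then
\[
s\le pT/H=400NR\,\eta_1,\qquad\chi_i(x)=(1-p)\chi_i(x^*)+p\chi_i(\bar x).
\]
For $i\notin S_{\ell+1}$, this gives $\chi_i(x)\le1+4\eta_1-p/24\le1$, so $x_i\le w_i^{\ell+1}x_0$. For $i\in S_{\ell+1}$, we have $x_i\le v_i^*x_0\le e^{3\eta_{\ell+1}}w_i^{\ell+1}x_0$. Thus $y=x^{[3\eta_{\ell+1}]}$ lies in $P(w^{\ell+1})$. Its loads differ from those of $x^*$ by at most $2p\le\frac16$. By~\eqref{f3},
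\[
r(y)\ge(1-3\eta_{\ell+1}-8s\eta_\ell)J^*\ge(1-4\eta_{\ell+1})J^*.
\]
This completes the induction. Finally, $(\ast_q)$ gives $J(w^q)\ge(1-4\eps)J^*$. \qed

\subsection{Proof of Lemma~\ref{lem:quota}}
Let $Z(n)$ be the sales vector of the routine up to its $n$th no-purchase, ignoring stock and time. With $G_i$ the count in that window, $Z_i(n)=G_i$ for $i\in B$, and $Z_i(n)=\min\{G_i,\lfloor x_i\rfloor\}$ for the other products. Put
\[
n^-=\lfloor e^{-4\eps}x_0\rfloor,\qquad n^+=\lceil x_0\rceil+N.
\]
By~\eqref{f1} and~\eqref{f2}, $n^-\ge(1-5\eps)x_0\ge n_q$ and $n^+\le e^\eps x_0$. Both windows lie within $[0,2T]$. For $n\in\{n^-,n^+\}$, the event $\mathcal A$ therefore gives
\[
G_i\ge nx_i/x_0\ \ (i\in\mathcal N),\qquad G_i\le e^{4\eps}nx_i/x_0\ \ (i\in B).
\]
At $n^+$, every product has $Z_i\ge x_i-1$. So $|Z(n^+)|\ge T'$, and the horizon has ended by then. Also $Z(n^+)\le e^{5\eps}x$, so $AZ(n^+)\le e^{-\eps}C'<C'$. Hence no resource is used up.

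At $n^-$, we have $Z(n^-)\le x$, so these sales occur within the horizon. They satisfy $Z_i(n^-)\ge(1-5\eps)x_i-1$, which gives the revenue bound. \qed

\subsection{Proofs of Theorems~\ref{th:union} and~\ref{th:maj}}
Assume that $\eps\le\eps_0$ and that $\mathcal A$ holds. Under Union we have $B\subseteq S_q$. Lemmas~\ref{lem:par}(a) and~\ref{lem:cost} then show that $(\hat x,B)$ satisfies the hypotheses of Lemma~\ref{lem:quota}.

Under Majority, we have $B\subseteq S_1$ by Lemma~\ref{lem:par}(c), and $n'\ge n_q$ and $x_0'\ge H/2$. We check that $x'\in\cC(w^q)$.
\begin{itemize}
\item For $i\in B$, Lemma~\ref{lem:par}(b) gives $w_i^qn'\le Z_i\le2b_in'\le\hat x_i$. So $0\le x_i'\le w_i^qx_0'$.
\item For $i\notin B$, we have $x_i'\ge0$. If the quota has been met, then $x_i'<1\le w_i^qx_0'$ by~\eqref{f1}. Otherwise $Z_i\ge w_i^qn'$, and again $x_i'\le w_i^qx_0'$.
\end{itemize}
Thus $x'$ is feasible for~\eqref{rebal}, and $r(\tilde x)\ge r(x')$. Since $Z\le\hat x$, the rebalancing time is reached, with $|x'|$ periods and inventory $C'=C-AY-AZ>0$ left. Moreover $A\tilde x\le Ax'\le e^{-6\eps}C'$. On $\mathcal A$ we have $w'\le e^{-\eps}v^*$, and $w_i'\ge e^{-3\eps}v_i^*$ for $i\in B$. So Lemma~\ref{lem:quota} applies to $(\tilde x,B')$.

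In both versions, no resource is used up and the revenue is at least
\[
(1-5\eps)\,r(Y+\hat x)-N\ge(1-16\eps)J^*-N.
\]
Allowing for the perturbation of $r$ and using~\eqref{f1}, we get $\Reg(T)\le16\eps T+N+2\le17\eps T$.

For Union, $\eps=\zeta^{1-\beta_q}$ with $\zeta=O(qN^2R^4\log(NT/\delta)/T)$. If $\eps>10^{-4}$, the bound $\Reg(T)\le T=O(\eps T)$ is trivial. For $q=q^*$ we have $\beta_q-\frac12\le1/(2\log_2T)$, so $T^{\beta_q}\le\sqrt{2T}$. This proves Theorem~\ref{th:union}.

For Majority, $\Gamma/T\le\zeta=O(q^*NR^2\log(NT/\delta)/T)$. When $T\ge\Gamma$, which~\eqref{f1} ensures, we have $\Gamma^2/\zeta\le T^2$. Hence $\eps=\sqrt\zeta\,(\Gamma^2/\zeta)^{\beta_q-1/2}\le2\sqrt\zeta$. This gives both the regret bound and the sufficient condition on $T$ in Theorem~\ref{th:maj}. \qed

\section{Proofs of the Lower Bounds}
In this appendix $S_t$ again denotes the assortment of period $t$. All weights lie in $[\frac12,2]$, and $T$ is large in terms of $N$, $K$ and $m$.

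\subsection{Regret in terms of prices}
For $\theta\ge\frac14$ and $\mu\in[0,1]^K$, put $\rho_i=r(i)-\theta-\sum_k\mu_ka(i,k)$. In particular $\rho_0=-\theta$. We call $(\theta,\mu)$ \emph{prices} for $v$ if both of the following hold:
\begin{itemize}
\item $\sum_{i\in\mathcal N}v_i\rho_i^+=\theta$;
\item some $x\in\cC(v)$ with $|x|=T$ and $Ax=C$ has $x_i=v_ix_0$ for every product with $\rho_i>0$, and $x_i=0$ for every product with $\rho_i<0$.
\end{itemize}
In that case Lemma~\ref{lem:sblp} gives $T\cdot\mathrm{OPT}\ge r(x)=\theta T+\mu\cdot C$.

An assortment \emph{misplaces} product $i$ if it contains $i$ and $\rho_i<0$, or omits $i$ and $\rho_i>0$. We have
\[
\mathbb E[\rho_{I_t}\mid S_t]=\frac{\sum_{i\in S_t}v_i\rho_i-\theta}{1+\sum_{i\in S_t}v_i}\le-\frac1{6N}\sum_{i\text{ misplaced by }S_t}|\rho_i|.
\]
Let $\tau$ be the last period of the sale, and let $X$ count the requests up to $\tau$. Then $(AX)_k\le C(k)+1$. Summing the identity $r(I_t)=\theta+\sum_k\mu_ka(I_t,k)+\rho_{I_t}$ over $t\le\tau$ gives $\mathbb E\,\Reg(T)\ge\mathbb E\,\Phi-K$, where
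\[
\Phi=\theta(T-\tau)+\sum_k\mu_k\big(C(k)-(AX)_k\big)^++\frac1{6N}\sum_{t\le\tau}\ \sum_{i\text{ misplaced by }S_t}|\rho_i|\ \ge0 .
\]

\subsection{Forcing early switches}
Let $D=24N^2$, $h=2^{-m-3}/D$ and $\gamma=(16N^2)^{-K-1}$. For $0\le j\le m+1$, put
\[
s_j=(\gamma T)^{(2-2^{1-j})\beta_m},\qquad t_j=\lceil s_j\rceil,\qquad\Delta_j=h/\sqrt{s_j}.
\]
Then $s_0=1$, $s_{m+1}=\gamma T$ and $s_{j+1}\Delta_j=h(\gamma T)^{\beta_m}$. For large $T$ we also have $\Delta_{j+1}\le\Delta_j/3$. For $\sigma=(\sigma_0,\dots,\sigma_m)\in\{\pm1\}^{m+1}$, write $\sigma_{<j}=(\sigma_0,\dots,\sigma_{j-1})$.

\begin{lemma}\label{lem:tree}
Fix $r$, $a$ and $C$. Suppose that each $\sigma$ has weights $v^\sigma$ and prices for them, and that each prefix $\pi$ of length at most $m$ has a product $p(\pi)$. Suppose that, for $0\le j\le m$,
\begin{enumerate}
\item[(i)] $\|v^\sigma-v^{\sigma'}\|_\infty\le D\Delta_j$ whenever $\sigma_{<j}=\sigma'_{<j}$;
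\item[(ii)] $\sigma_j\,\rho_{p(\sigma_{<j})}\ge\Delta_j/D$ under the prices for $v^\sigma$.
\end{enumerate}
Then for every policy there is a $\sigma$ under which, with probability at least $2^{-m-2}$, one of the following holds. Either $\Phi=\Omega(T^{\beta_m})$, or $\tau\ge T/2$ and at least $m+1$ switches occur within the first $\lceil\gamma T\rceil$ periods.
\end{lemma}
\begin{proof}
Put $S_t=\emptyset$ for $t>\tau$. For a prefix $\pi$ of length $j$, let $\mathbb P_\pi$ be the law under $v^\sigma$, where $\sigma$ extends $\pi$ by $+1$'s. Let $E_\pi$ be the event that, for every $i<j$, the product $p(\pi_{<i})$ belongs to $S_{t_i}$ exactly when $\pi_i=-1$. For $j\le m$, this event is the disjoint union of the events of the two one-letter extensions of $\pi$. So one extension $\pi'$ has $\mathbb P_\pi(E_{\pi'})\ge\mathbb P_\pi(E_\pi)/2$.

For a fixed assortment, the Kullback--Leibler divergence between the choice laws under $v$ and $v'$ is $\log\mathbb Ee^f-\mathbb Ef$, where $f=\log(v_I'/v_I)$ and $I$ is drawn under $v$. Since $|f|\le2\|v-v'\|_\infty$, Hoeffding's lemma bounds this by $2\|v-v'\|_\infty^2$. The event $E_{\pi'}$ depends only on the policy's randomness and the first $t_j-1\le s_j$ choices. By (i), the chain rule and Pinsker's inequality,
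\[
\mathbb P_{\pi'}(E_{\pi'})\ge\tfrac12\mathbb P_\pi(E_\pi)-Dh.
\]
Starting from the empty prefix, we obtain $\sigma$ with $\mathbb P_\sigma(E_\sigma)\ge2^{-m-1}-2Dh=2^{-m-2}$.

Suppose that $E_\sigma$ holds. Then $S_{t_j}$ misplaces $p(\sigma_{<j})$ for every $j\le m$. If $\tau<T/2$, then $\Phi\ge T/8$. Otherwise, if the assortment is constant on some interval $[t_j,t_{j+1}]$, then (ii) gives
\[
\Phi\ge\frac{(s_{j+1}-s_j)\Delta_j}{6ND}=\Omega(T^{\beta_m}).
\]
In the remaining case, each of these $m+1$ intervals contains a switch.
\end{proof}

In both constructions below, any unused products have revenue $0$ and weight $1$, and they consume nothing.

\subsection{Proof of Theorem~\ref{th:lower}(a)}
The instance has three kinds of products.
\begin{itemize}
\item For each prefix $\pi$ of length $j\le m$, a product $p(\pi)$ has weight $1$ and revenue $\frac12-\sum_{i<j}\pi_i\Delta_i$. It consumes nothing. There are $2^{m+1}-1$ such products.
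\item For $k=1,\dots,K$, a scarce product $k$ has weight $1$ and revenue $1$. It uses one unit of resource $k$, and $C(k)=(16N^2)^{-k}T$.
\item An anchor has revenue $1$ and consumes nothing. Its weight is $f(\theta^\sigma)$, where
\[
\theta^\sigma=\frac12-\sum_{j=0}^m\sigma_j\Delta_j,\qquad f(\theta)=\frac{\theta-\sum_\pi\big(r(p(\pi))-\theta\big)^+}{1-\theta}.
\]
\end{itemize}
On $|\theta-\frac12|\le2h$, the function $f$ takes values in $[\frac12,2]$ and is $6N$-Lipschitz. Since $\sigma_{<j}=\sigma'_{<j}$ implies $|\theta^\sigma-\theta^{\sigma'}|\le3\Delta_j$, condition (i) holds.

Take $\theta=\theta^\sigma$ and $\mu_k=1-\theta$. The scarce products then have $\rho_k=0$, and the definition of $f$ gives $\sum_iv_i\rho_i^+=\theta$. To obtain the required vector $x$, set $x_k=C(k)$ for the scarce products and solve $|x|=T$ for $x_0$. This gives $x_0\ge T/(6N)\ge C(k)$, so $x\in\cC(v^\sigma)$. Hence $(\theta,\mu)$ are prices. Condition (ii) holds because $\sigma_j\rho_{p(\sigma_{<j})}=\sigma_j\sum_{i\ge j}\sigma_i\Delta_i\ge\Delta_j/2$.

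It remains to show that the second alternative of Lemma~\ref{lem:tree} forces $\Phi=\Omega(T)$, outside an event of probability $o(1)$. Call a maximal run of periods with the same assortment a \emph{block}. There are at most $K+m+1\le N$ blocks. Put $C(0)=T$.

When scarce product $k$ is offered, it is requested with probability at least $1/(3N)$. It is requested at most $C(k)+1$ times in all. Apply Azuma's inequality with a union bound over starting periods. With probability $1-o(1)$, for every $k$, each block that offers $k$ is shorter than $8NC(k)=C(k-1)/(2N)$.

Assume this event and the second alternative. Suppose that $X_k\ge C(k)/2$ for every scarce product $k$. Then for each $k$ some block contains at least $C(k)/(2N)$ requests for $k$, so its length lies in
\[
\big[C(k)/(2N),\ C(k-1)/(2N)\big).
\]
Since $\tau\ge T/2$, a further block has length at least $C(0)/(2N)$. These $K+1$ blocks are distinct, and each has length at least $8N\gamma T$. The early switches end $m+1$ other blocks, each shorter than $\lceil\gamma T\rceil$. This makes $K+m+2$ blocks, a contradiction. So $X_k<C(k)/2$ for some $k$, and $\Phi\ge\mu_kC(k)/2=\Omega(T)$. \qed

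\subsection{Proof of Theorem~\ref{th:lower}(b)}
Each of the first $K-1$ resources will encode a binary search of depth $d$. Split $\sigma$ into $K-1$ consecutive words of length $d$. Read the $k$th word as an integer $\nu_k\in\{0,\dots,2^d-1\}$, with $+1$ as the digit $1$ and the most significant digit first. Let $n=(K-1)2^d$ and $x_0=T/(3+2n)$.

For $1\le k<K$, define sizes $g_{k,\nu}$ as follows. Put $g_{k,0}=1$. For $1\le\nu<2^d$, put $g_{k,\nu}=\Delta_{(k-1)d+i}$, where $i\in\{0,\dots,d-1\}$ is the position, counted from the left, of the last $1$ in the $d$-digit expansion of $\nu$. The instance has the following $2n+1\le N$ products.
\begin{itemize}
\item For $1\le k<K$ and $0\le\nu<2^d$, product $(k,\nu)$ uses $a_{k,\nu}=g_{k,\nu}/(4N)$ units of resource $k$ and has revenue $\frac12+a_{k,\nu}(1-\nu2^{-d})$. Its weight is $1$ if $\nu\ge1$. The weight of $(k,0)$ is $2-\sum_{\nu=1}^{\nu_k}g_{k,\nu}\in[1,2]$. The inventory is $C(k)=x_0/(2N)$.
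\item A pin product has revenue $1$ and weight $2$. It uses one unit of resource $K$, and $C(K)=2x_0$.
\item There are $n$ fillers with revenue $\frac12$ and weight $2$. They consume nothing.
\end{itemize}

\textbf{Prices.} Take $\theta=\frac12$, and $\mu_k=1-(\nu_k+\frac12)2^{-d}$ for $k<K$. The fillers have $\rho=0$, and
\[
\rho_{k,\nu}=a_{k,\nu}\big(\nu_k+\tfrac12-\nu\big)2^{-d},
\]
which is positive exactly when $\nu\le\nu_k$. The products $(k,\nu)$ contribute at most $2n/(4N)\le\frac14$ to $\sum_iv_i\rho_i^+$. The pin contributes $1-2\mu_K$, so some $\mu_K\in[\frac14,\frac38]$ makes the sum equal to $\frac12$.

Set $x_i=v_ix_0$ on the products with $\rho_i>0$, and $x_i=0$ on those with $\rho_i<0$. Then $Ax=C$. Let $W\in[0,2n]$ be the total weight of the products $(k,\nu)$ with $\nu\le\nu_k$. Split sales of $(2n-W)x_0$ equally among the fillers. This gives $x\in\cC(v^\sigma)$ and $|x|=T$, so $(\theta,\mu)$ are prices.

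\textbf{Condition (ii).} Let $j=(k-1)d+i$ with $0\le i<d$. Define $p(\sigma_{<j})=(k,\nu)$, where the digits of $\nu$ are the first $i$ digits of $\nu_k$, then a $1$, then zeros. We have $\nu\le\nu_k$ exactly when $\sigma_j=+1$, and $g_{k,\nu}=\Delta_j$. Therefore $\sigma_j\rho_{k,\nu}\ge\Delta_j/(8N2^d)\ge\Delta_j/D$.

\textbf{Condition (i).} Suppose $\sigma_{<j}=\sigma'_{<j}$, and fix $k$. Any $\nu$ with $\min\{\nu_k,\nu_k'\}<\nu\le\max\{\nu_k,\nu_k'\}$ begins with the common leading digits of $\nu_k$ and $\nu_k'$, and has a $1$ somewhere after them. So $g_{k,\nu}\le\Delta_j$. The two weights of $(k,0)$ thus differ by at most $2^d\Delta_j\le D\Delta_j$, and no other weight depends on $\sigma$.

Since $L\le m$, the second alternative of Lemma~\ref{lem:tree} is impossible. Hence $\mathbb E\,\Phi=\Omega(T^{\beta_m})$. \qed

\end{document}
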